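\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Active Sampling in Structured Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear bandit algorithm must estimate an unknown parameter from samples which were chosen using earlier noisy losses. For structured parameters, the guarantees one would like to use come from high-dimensional statistics, where the samples are independent of the noise. We determine how much of such a guarantee survives active sampling. Let the parameter lie in the unit ball of an arbitrary norm on $\R^p$, and let $r$ be the minimax confidence radius which the observed samples would have supported had they been fixed in advance. We show that, up to logarithmic factors, the best radius which can be guaranteed under active sampling is
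\[
\min\{r^3,\ p^{1/4}r^{1/2}\}.
\]
The upper bound holds for every sampling rule, with no restricted eigenvalue condition or forced exploration. The lower bound holds for every estimator, with standard Gaussian noise. We also show that on any decision set, active sampling inflates the Gaussian width bound on the noise by at most $p^{1/4}$, up to logarithmic factors, and that this exponent is exact.
\end{abstract}

\section{Introduction}

We study the estimation problem underlying stochastic linear bandits~\cite{dhk,aps11}. In round $t$ an algorithm picks $x_t\in\R^p$ using all earlier data and observes the loss $y_t=\ip{x_t}{\theta^*}+\eta_t$. Optimistic algorithms rely on a confidence ellipsoid
\begin{equation}\label{eq:ell}
\|\hat\theta_t-\theta^*\|_{D_t}\le\beta_t,\qquad D_t=\sum_{s\le t}x_sx_s^\top,\qquad \|u\|_D^2=u^\top Du,
\end{equation}
and their regret bounds are proportional to its radius. Without structure, the radius is\footnote{The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $p$, $T$ and $1/\delta$. The letters $c,C$ denote positive absolute constants.} $\widetilde O(\sqrt p)$, essentially the same as for samples fixed in advance.

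Johnson, Sivakumar and Banerjee~\cite{jsb} sought the analogous statement for structure captured by an arbitrary norm $R(\cdot)$. They aimed to carry the theory of structured estimation over to active sampling, with Gaussian widths in place of $\sqrt p$. Their approach randomly perturbs the samples to enforce a restricted eigenvalue condition, and their radius depends on the inverse of that eigenvalue. This leaves the underlying question open. \emph{If a set of samples would have given a small ellipsoid when fixed in advance, how small an ellipsoid does it give when collected actively?}

\medskip\noindent\textbf{Overview of Results.} We answer the question with matching upper and lower bounds. Let $k=k(D_t)$ be the usual entropy bound on the squared error for the fixed design $D_t$, defined in Section~\ref{sec:back}. For a convex parameter set, $k$ equals the fixed-design minimax risk $r^2$ up to a logarithm. The best squared radius which can be guaranteed in terms of $k$ and $p$ is as follows.
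\begin{center}
\begin{tabular}{l|c|c}
Parameter set & Upper bound on $\beta_t^2$ & Lower bound on $\beta_t^2$\\\hline
norm ball, or any convex set & $\min\{k^3,\sqrt{pk\log T}\}$ & $\min\{k^3,\sqrt{pk}\}$\\
any compact set & $\sqrt{pk\log T}$ & $\sqrt{pk}$ \ (for $k\ge\log p$)
\end{tabular}
\end{center}
Thus fixed-design guarantees do not transfer to all norms, whatever estimator is used. On the other hand, they never disappear. For a convex set the error is at most cubed, with no dependence on the dimension or the horizon. For every set the radius is at most the geometric mean of $\sqrt k$ and $\sqrt p$, up to a logarithm.

Our second result concerns $R^*(\sum_t\eta_tx_t)$, the dual norm which sets the regularization parameter in~\cite{jsb}. For a fixed design its mean is a Gaussian width. We show that under active sampling it exceeds the largest such width on the decision set by at most $\widetilde O(p^{1/4})$, and that the exponent is attained. Equivalently, $p^{1/4}$ is the largest ratio between the sequential and the classical Rademacher complexity of a symmetric $p$-dimensional linear class, up to logarithms.

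\subsection{Previous Works}

Ellipsoids of radius $\widetilde O(\sqrt p)$ appear in~\cite{dhk,aps11}. For sparse parameters, \cite{aps12} converts online predictions into smaller ellipsoids. For general classes, radii have been bounded by covering numbers in the supremum norm over the whole decision set~\cite{rvr}, and martingale noise is controlled by sequential complexities~\cite{rst}. These quantities take account of samples which were never collected. Our benchmark involves only the observed samples.

For Euclidean and kernel regression, the cost of active sampling is studied in~\cite{lat,kdlmw,cqrz,hsl}. In particular, Lattimore~\cite{lat} shows in continuous time that the bound of~\cite{aps11} cannot be improved in general. In the unstructured model the resulting loss in the norm of~\eqref{eq:ell} is logarithmic. Our lower bound shows that structure can make it polynomial.

Comparing a martingale with a copy driven by fresh noise is the decoupling problem in Banach spaces~\cite{gar}. Foster, Rakhlin and Sridharan~\cite{frs} connect it to online learning, and obtain bounds in terms of the observed samples for norms with a small UMD (unconditional martingale difference) constant. For an arbitrary norm, John's theorem gives the factor $\sqrt p$, which is the best earlier general bound we know. Thresholds and monotone functions are the classical examples separating fixed from sequential designs~\cite{rst,kkm}. In their usual representation the dimension is exponential in the size of the separation.

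Several tools are borrowed. Our analysis of exponential weights is of a standard kind~\cite{zhang}, as is the use of a minimax theorem to find a prior~\cite{haus}. Lemma~\ref{lem:copies} is a log-determinant form of the exchangeability argument for leverage scores in~\cite{clmmps}. Greedy subspaces are used in reduced basis methods~\cite{bcddpw} and online PCA~\cite{kl}, and bounding entropy through the volume of a simplex is classical~\cite{mit}. Random projection of thresholds appears in~\cite{alsv}. Hiding a signal by sampling orthogonally to the current estimate is related to the constructions in~\cite{lat,kdlmw}.

Section~\ref{sec:back} reviews fixed designs, and Section~\ref{sec:set} gives the setting and algorithm. Section~\ref{sec:res} states the main results, Section~\ref{sec:over} outlines the analysis, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

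\section{Background: Structured Estimation with a Fixed Design}\label{sec:back}

Let $\Theta$ be a nonempty compact subset of the Euclidean unit ball $B_2^p$. The main case is a norm ball $\Omega_R=\{u:R(u)\le1\}$. For a deterministic matrix $X$ with $D=X^\top X$, suppose we observe $y=X\theta+g$ with $g$ standard Gaussian. The minimax radius $r(D)$ and the entropy complexity $k(D)$ are given by
\begin{align}
r(D)^2&=1+\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta(y)-\theta\|_D^2,\notag\\
k(D)&=1+\inf_{\cN}\Big\{\log|\cN|+\max_{\theta\in\Theta}\min_{v\in\cN}\|\theta-v\|_D^2\Big\},\label{eq:k}
\end{align}
where $\cN$ ranges over nonempty finite subsets of $\R^p$. The following relation is standard~\cite{yb,ney}, and we recall its proof in Appendix~\ref{app:ell}. Throughout, $L=\log(eT)$.

\begin{prop}\label{prop:fixed}
We have $r(D)^2\le Ck(D)$. If $\Theta$ is convex and $\tr D\le T$, then $k(D)\le CLr(D)^2$.
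\end{prop}

Regularized estimators are usually analyzed through the Gaussian width $w(A)=\E\sup_{a\in A}\ip{g}{a}$. Writing $R^*$ for the dual norm, we have $\E R^*(X^\top g)=w(X\Omega_R)$.

Both arguments need $X$ to be independent of the noise. Under active sampling the best net in~\eqref{eq:k} depends on the noise, so a union bound over its points is invalid.

\section{Structured Bandits: Problem and Algorithm}\label{sec:set}

\subsection{Problem Setting}

In rounds $t=1,\dots,T$ a vector $x_t$ is selected and $y_t=\ip{x_t}{\theta^*}+\eta_t$ is observed. Let $X_t$ be the matrix with rows $x_1^\top,\dots,x_t^\top$, and let $S_t=\sum_{s\le t}\eta_sx_s$. We want~\eqref{eq:ell} to hold in all rounds with high probability, with $\beta_t$ a function of the observable quantity $k(D_t)$. The estimator is not told how the samples are selected.

\subsection{Assumptions and Definitions}

\begin{asmp}\label{as:norm}
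The compact set $\Theta\subseteq B_2^p$ and the horizon $T$ are known, $\theta^*\in\Theta$, and $\|x_t\|_2\le1$.
\end{asmp}

\begin{asmp}
There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable (predictable), $\eta_t$ is $\mathcal F_t$-measurable, and $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{asmp}

\begin{defn}
An \emph{expert model} consists of a fixed prior $\Pi$ on an index $\xi$ and jointly measurable, predictable real predictions $f_t(\xi)$. Its \emph{cost} is
\[
\Phi_t=-\log\int e^{-\Delta_t(\xi)}\,\Pi(d\xi),\qquad
\Delta_t(\xi)=\sum_{s\le t}\big(f_s(\xi)-\ip{x_s}{\theta^*}\big)^2 .
\]
\end{defn}

\begin{defn}
The \emph{fixed-design width} of a compact decision set $\cX$ and a norm $R$ is
\[
W_T(\cX,R)=\sup_{z_1,\dots,z_T\in\cX}\E R^*\Big(\sum_{t\le T}g_tz_t\Big),
\]
where the $g_t$ are independent standard Gaussians.
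\end{defn}

\subsection{Algorithm}

Given an expert model, the algorithm performs four steps after observing $y_t$.
\begin{enumerate}
\item Reweight the experts: $\hat\Pi_t(d\xi)\propto\exp\big(-\frac14\sum_{s\le t}(y_s-f_s(\xi))^2\big)\Pi(d\xi)$.
\item Compute fitted values: $\hat m_t=\big(\int f_s\,d\hat\Pi_t\big)_{s\le t}\in\R^t$.
\item Compute an estimate: let $\hat\theta_t$ minimize $\|X_t\theta-\hat m_t\|_2$ over $\theta\in\conv\Theta$.
\item Output $C_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{D_t}\le\beta_t\}$, with $\beta_t$ from Theorem~\ref{th:upper}.
\end{enumerate}
We use two expert models.

\medskip\noindent\textbf{Static model.} Here $\xi\in\R^p$, $f_t(\xi)=\ip{x_t}{\xi}$, and $\Pi$ is the prior of Theorem~\ref{th:prior}, which depends only on $\Theta$ and $T$.

\medskip\noindent\textbf{Greedy model.} Let $\Theta$ be convex. By subtracting a known point of $\Theta$ and adjusting the losses, we may assume $0\in\Theta$. Start with $n=0$ and $F_0=\{0\}$. When $x_t$ arrives, run the following loop, where $\dist_D$ is distance in $\|\cdot\|_D$.
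\begin{quote}
While some $v\in\Theta$ has $\dist_{D_t}(v,F_n)>5(n+1)$, set $v_{n+1}=v$ and $F_{n+1}=F_n+\R v$, and increase $n$ by one.
\end{quote}
For measurability, take the first such $v$ in a fixed dense sequence. The $v_j$ are linearly independent, so the loop ends at a predictable value $n_t\le p$. \emph{Epoch $j$} is the set of rounds with $n_t=j$. If it is nonempty, let $t_j$ be its first round, put
\[
\rho_j=\max\Big\{1,\ \max_{v\in\Theta}\|v\|_{D_{t_j}}\Big\},
\]
and apply Gram--Schmidt to $v_1,\dots,v_j$ to obtain a $p\times j$ matrix $U_j$ with range $F_j$ and $U_j^\top D_{t_j}U_j=\rho_j^2I$. An expert is a list $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_j\in\R^j$. Under $\Pi$ all entries are independent $N(0,1/2)$. The prediction is $f_t(\xi)=\ip{x_t}{U_{n_t}\xi_{n_t}}$, or zero if $n_t=0$.

\subsubsection{Discussion}

Neither model changes the samples, so the ellipsoids can be used with any policy. In the greedy model, Steps 1 and 2 amount to ridge regression on $F_j$, restarted in every epoch. The loop maximizes a convex quadratic over $\Theta$. For the $L_1$ ball this is a scan of the vertices, and for the $L_{(1,2)}$ ball with disjoint groups it is one eigenvalue problem per group. The static prior comes from a minimax theorem, and we make no claim about computing it efficiently.

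\section{Bounds for Structured Bandits}\label{sec:res}

The main result is a pair of matching bounds on the radius.

\begin{theo}[Upper Bound on the Radius]\label{th:upper}
Let $\delta\in(0,1)$. For every sampling rule, in each of the following cases, \eqref{eq:ell} holds for all $t\le T$ with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For any $\Theta$, with the static model and $\beta_t^2=C\sqrt{p\,k(D_t)L}+16\log(2/\delta)$.
\item[(b)] For convex $\Theta$, with the greedy model and $\beta_t^2=1024\,k(D_t)^3+16\log(2/\delta)$.
\end{itemize}
\end{theo}

For convex $\Theta$ one can run both models and report the ellipsoid with the smaller radius, with failure probability at most $2\delta$.

\begin{theo}[Lower Bound on the Radius]\label{th:lower}
Let $100\le k<p$ be integers, and let the noise be i.i.d.\ standard Gaussian. There are a set $\Theta\subseteq B_2^p$, a horizon $T\le Cp^2$ and a deterministic sampling rule in $B_2^p$ such that $k(D_T)\le Ck$ for every sequence of losses, and yet every estimator satisfies
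\[
\sup_{\theta^*\in\Theta}P_{\theta^*}\big(\|\hat\theta-\theta^*\|_{D_T}^2\ge cM\big)\ge\frac13 .
\]
This holds
\begin{itemize}
\item[(a)] with $\Theta$ finite and $M=\sqrt{pk}$, provided $k\ge\log p$;
\item[(b)] with $\Theta$ the unit ball of a norm and $M=\min\{k^3,\sqrt{pk}\}$.
\end{itemize}
\end{theo}

The estimator in Theorem~\ref{th:lower} may be randomized and may know the sampling rule. Together with Proposition~\ref{prop:fixed}, the two theorems give the rate $\min\{r^3,p^{1/4}r^{1/2}\}$ in the abstract. In terms of $k$, the cube is exact up to absolute constants whenever $p\ge k^5$.

The usual analysis of optimism~\cite{dhk,aps11} turns the radius into a regret bound. We do not claim that this regret bound is optimal.

\begin{coro}\label{cor:reg}
Let $\cX_t\subseteq B_2^p$ be predictable compact decision sets, and let $(x_t,\tilde\theta_t)$ minimize $\ip{x}{\theta}$ over $\cX_t\times C_{t-1}$, with $C_0=\Theta$. On the event of Theorem~\ref{th:upper},
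\[
\sum_{t\le T}\max_{x\in\cX_t}\ip{x_t-x}{\theta^*}\le\sqrt{8(1+\beta_T^2)\,pTL}.
\]
\end{coro}

The next pair of results concerns the Gaussian width.

\begin{theo}[Upper Bound on the Dual Norm]\label{th:width}
Let $R$ be any norm on $\R^p$.
\begin{itemize}
\item[(a)] For every sampling rule with values in a compact set $\cX$,
\[
\E R^*(S_T)\le Cp^{1/4}\log^{3/2}(epT)\,W_T(\cX,R).
\]
\item[(b)] For every sampling rule, $\E R^*(S_T)\le C\,(p\log(ep))^{1/3}\big(\E\,w(X_T\Omega_R)^2\big)^{1/2}$.
\end{itemize}
\end{theo}

\begin{theo}[Lower Bound on the Dual Norm]\label{th:widthlow}
Let $p\ge256$ and $T=\lfloor\sqrt p\rfloor$. There are a norm $R$, a finite set $\cX\subset B_2^p$ and a sampling rule in $\cX$ such that, for i.i.d.\ standard Gaussian or Rademacher noise,
\[
\E R^*(S_T)\ge\frac{c\,p^{1/4}}{\log p}\,W_T(\cX,R)>0 .
\]
\end{theo}

For Rademacher noise, the supremum of $\E R^*(S_T)$ over sampling rules is the sequential Rademacher complexity of $\Omega_R$ on $\cX$. The worst-case classical Rademacher complexity agrees with $W_T$ up to a factor $C\sqrt L$. This gives the equivalent statement in the introduction.

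\subsection{Examples}

\begin{exm}[Unstructured]
For $\Theta=B_2^p$ we have $k(D_t)\le4pL$. Theorem~\ref{th:upper}(a) and Corollary~\ref{cor:reg} recover the radius $\widetilde O(\sqrt p)$ and the regret $\widetilde O(p\sqrt T)$ of~\cite{dhk,aps11}.
\end{exm}

\begin{exm}[Low-Dimensional in Hindsight]
Let $\Theta$ be any norm ball. Suppose $X_t\Theta$ turns out to lie within distance $\tau$ of an $n$-dimensional subspace, which may depend on all of the data. Covering that subspace gives $k(D_t)\le C(1+\tau^2+nL)$. The radius is then $\widetilde O((1+\tau^2+n)^{3/2})$, with no dependence on $p$, and neither $n$ nor $\tau$ has to be known in advance.
\end{exm}

\begin{exm}[Hardest Structures]
For norm balls, the ratio between the active and fixed-design radii is $\min\{r^2,p^{1/4}r^{-1/2}\}$ in the worst case, up to logarithms. Its maximum is $p^{1/5}$, reached at $r=p^{1/10}$. Without convexity, taking $k$ of order $\log p$ in Theorem~\ref{th:lower}(a) gives a fixed-design radius $O(\sqrt{\log p})$ and an active radius of at least $cp^{1/4}$.
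\end{exm}

\section{Overview of the Analysis}\label{sec:over}

The radius is controlled by the cost of the expert model (Appendix~\ref{app:ell}).

\begin{theo}\label{th:ew}
For any expert model, with probability at least $1-\delta$, for all $t$,
\[
\|\hat\theta_t-\theta^*\|_{D_t}^2\le16\,\Phi_t+16\log(2/\delta).
\]
\end{theo}

It remains to bound $\Phi_t$ for every sequence of samples, which is a deterministic problem. For the static model we need one prior which competes with the best net of every design at once.

\begin{theo}\label{th:prior}
There is a probability measure $\Pi$ on $\R^p$ such that, for all $\theta\in\Theta$ and all $D\succeq0$ with $\tr D\le T$,
\[
-\log\int e^{-\|\xi-\theta\|_D^2}\,\Pi(d\xi)\le C\sqrt{p\,k(D)L}.
\]
\end{theo}

By minimax duality we may assume that $D$ has a known distribution. We draw $q$ independent copies of $D$ and intersect their covers, at a cost of order $qk$. A further copy reveals only about $p/q$ directions which these have missed. Gaussian smoothing of the net pays for those directions, and balancing $qk$ against $p/q$ gives the geometric mean (Appendix~\ref{app:prior}).

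\begin{theo}\label{th:greedy}
For convex $\Theta$, the greedy model satisfies $\Phi_t\le64\,k(D_t)^3$ for every sequence of samples.
\end{theo}

The greedy points span a simplex inside $\Theta$, and its volume can only grow as samples arrive. Hence there are at most $k$ epochs, and each costs $O(k^2)$ (Appendix~\ref{app:greedy}). Substituting Theorems~\ref{th:prior} and~\ref{th:greedy} into Theorem~\ref{th:ew} proves Theorem~\ref{th:upper}.

For Theorem~\ref{th:lower}, the parameter encodes a path in a tree of depth $n$, with order $k$ bits per level. Random subspaces fit the tree into dimension $n^2k+1$. The sampling rule follows the path, but always samples a direction of posterior mean zero, so that the losses look like pure noise. This forces a squared error of order $nk$. Seen from any one path, the other parameters are close to $n+1$ step functions. Their entropy is of order $\log n$, and that of their convex hull is $O(\sqrt n)$. The constraints $n^2k<p$ and $\sqrt n\le k$ give the two regimes (Appendix~\ref{app:lower}).

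Theorem~\ref{th:width} uses independent copies of the design again. They split $S_T$ into a part with a fixed sub-Gaussian covariance, to which chaining applies, and a part of low effective dimension (Appendix~\ref{app:width}).

\section{Conclusions}\label{sec:conc}

We determined what active sampling costs in structured estimation. For norm balls, a fixed-design radius $r$ becomes $\min\{r^3,p^{1/4}r^{1/2}\}$, and the width of a decision set is inflated by $p^{1/4}$. Both statements are tight up to logarithms. The lower bounds use specially constructed norms, and do not assert a polynomial loss for the $L_1$ or nuclear norm. One exponent is left open. In Theorem~\ref{th:width}(b), which uses the width of the observed design alone, we have shown only that the best power of $p$ lies between $1/4$ and $1/3$.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Definitions and Background}

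If $D=X^\top X$, then in~\eqref{eq:k} we may equivalently cover $X\Theta$ by Euclidean balls with arbitrary centers. Indeed, projecting the centers onto the convex set $XB_2^p$ does not increase their distances to points of $X\Theta$. For the same reason we may take $\cN\subset B_2^p$, so $|k(D)-k(D')|\le4\|D-D'\|_{\rm op}$. Clearly $k$ is nondecreasing in the semidefinite order. A $T^{-1/2}$-net of $B_2^p$ shows that $k(D)\le4pL$ when $\tr D\le T$.

For $G\succ0$, let $\gamma_{v,G}=N(v,(2G)^{-1})$. Completing the square gives, for any matrix $X$ and vector $z$,
\begin{equation}\label{eq:gauss}
-\log\int e^{-\|X\xi-z\|_2^2}\gamma_{v,G}(d\xi)=\tfrac12\log\det(I+G^{-1}X^\top X)+\min_\xi\big\{\|X\xi-z\|_2^2+\|\xi-v\|_G^2\big\}.
\end{equation}

Besides textbook inequalities, we use the following results.
\begin{itemize}
\item[(F1)] \cite{fan} Let $A$ be a compact convex set and $B$ a convex set. If $\phi:A\times B\to\R$ is continuous and concave in its first argument and convex in its second, then $\max_A\inf_B\phi=\inf_B\max_A\phi$.
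\item[(F2)] \cite[Theorem 2.7.5]{vw} For any probability measure $\nu$ on $\R$, the monotone functions into $[0,1]$ have an $\epsilon$-cover in $L_2(\nu)$ of size at most $e^{C/\epsilon}$. In particular, the nonincreasing sequences in $[0,1]^n$ have a Euclidean $1$-cover of size at most $e^{C\sqrt n}$.
\item[(F3)] \cite[Theorem 1]{mv} Points $z_i$ are \emph{$\alpha$-shattered} by a class of functions if there are levels $h_i$ such that, for every set of indices, some function is at least $h_i+\alpha$ at the chosen $z_i$ and at most $h_i$ at the others. Let $\mathrm{vc}(\alpha)$ be the largest number of such points. If the functions are bounded by $1$, then for every probability measure $\nu$ and $0<\alpha<1$, the class contains an $\alpha$-net in $L_2(\nu)$ of size at most $(2/\alpha)^{C\,\mathrm{vc}(c\alpha)}$.
\item[(F4)] (Talagrand; see \cite[Section 8.6]{ver}) If $\E e^{\ip{Z}{u}}\le e^{\|u\|_G^2/2}$ for all $u$, then $\E R^*(Z)\le Cw(G^{1/2}\Omega_R)$.
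\end{itemize}

\begin{lemm}\label{lem:copies}
Let $D,D^{(1)},\dots,D^{(q)}$ be i.i.d.\ positive semidefinite $p\times p$ matrices with $\E\tr D\le\tau$, and let $G=I+\sum_{j\le q}D^{(j)}$. Then
\[
\E\log\det(I+G^{-1}D)\le\frac pq\log\Big(1+\frac{q\tau}p\Big).
\]
\end{lemm}
\begin{proof}
Put $D^{(q+1)}=D$ and $\phi(j)=\E\log\det(I+\sum_{i\le j}D^{(i)})$. The left side is $\phi(q+1)-\phi(q)$. Since $\log\det(I+D^{1/2}G^{-1}D^{1/2})$ is nonincreasing in $G$, the increments of $\phi$ are nonincreasing. As $\phi(0)=0$, the left side is at most $\phi(q)/q$. The AM--GM and Jensen inequalities give $\phi(q)\le p\log(1+q\tau/p)$.
\end{proof}

\section{Ellipsoid Bound}\label{app:ell}

\begin{proof}[Proof of Theorem~\ref{th:ew}]
Let $Z_t(\xi)=\sum_{s\le t}\eta_s(f_s(\xi)-\ip{x_s}{\theta^*})$. Expanding the squares shows that $\hat\Pi_t$ has density $e^{Z_t/2-\Delta_t/4}/V_t$ with respect to $\Pi$, where $V_t$ is the normalizing constant. The processes
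\[
M_t^\pm=\int e^{\pm Z_t/2-\Delta_t/8}\,d\Pi
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ for all $t$. Cauchy--Schwarz gives
\[
V_tM_t^-\ge\Big(\int e^{-3\Delta_t/16}d\Pi\Big)^2\ge e^{-2\Phi_t}.
\]
Using Jensen's inequality twice,
\[
\|\hat m_t-X_t\theta^*\|_2^2\le\int\Delta_t\,d\hat\Pi_t\le8\log\int e^{\Delta_t/8}d\hat\Pi_t=8\log\frac{M_t^+}{V_t}\le16\Phi_t+16\log\frac2\delta .
\]
Finally, $X_t\hat\theta_t$ is the projection of $\hat m_t$ onto a closed convex set containing $X_t\theta^*$, so it is at least as close to $X_t\theta^*$ as $\hat m_t$ is.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
For a fixed design the prior may depend on $D$. The uniform prior on a nearly optimal net in~\eqref{eq:k}, with linear predictions, has cost at most $k(D)$. Integrating the tail bound of Theorem~\ref{th:ew} proves the first claim.

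For the second, let $r=r(D)$ and $\epsilon=4r$, and measure distances in $\|\cdot\|_D$. Consider $N$ points of $\Theta$ which are more than $\epsilon$ apart and lie within $2\epsilon$ of some $\theta\in\Theta$. An estimator with risk at most $r^2$ identifies each of them with error probability at most $1/4$. Fano's inequality gives $\frac34\log N\le2\epsilon^2+\log2$, so $\log N\le44r^2$. By convexity we can contract toward $\theta$, and so for every $s\ge\epsilon$ the part of $\Theta$ within $2s$ of $\theta$ is covered by $e^{44r^2}$ balls of radius $s$ centered in $\Theta$. The diameter is at most $2\sqrt T$, so at most $L$ halvings reach radius $\epsilon$. Hence $k(D)\le1+16r^2+44r^2L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
The radii are nondecreasing and $\theta^*,\tilde\theta_t\in C_{t-1}$. By optimism, the regret in round $t$ is at most
\[
\ip{x_t}{\theta^*-\tilde\theta_t}\le2\sqrt{1+\beta_T^2}\;\|x_t\|_{(I+D_{t-1})^{-1}} .
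\]
Since $a\le2\log(1+a)$ on $[0,1]$, we have $\sum_t\|x_t\|^2_{(I+D_{t-1})^{-1}}\le2\log\det(I+D_T)\le2pL$. Now apply Cauchy--Schwarz.
\end{proof}

\section{A Prior for All Designs}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{th:prior}]
Write $\Phi_\Pi(D,\theta)$ for the quantity to be bounded. It is finite, continuous in $(D,\theta)$ and convex in $\Pi$. Fix an integer $k\ge1$ and let
\[
\mathcal Z_k=\{(D,\theta):D\succeq0,\ \tr D\le T,\ k(D)\le k,\ \theta\in\Theta\}.
\]
This set is nonempty and compact. Put $q=\lceil\sqrt{pL/k}\rceil$, so that $\log(1+qT/p)\le2L$.

\medskip\noindent\textbf{1. A known distribution.} Let $\nu$ be a probability measure on $\mathcal Z_k$. Apply Lemma~\ref{lem:copies} to its first marginal and fix a realization of the copies which does at least as well as the average. We obtain matrices $D^{(1)},\dots,D^{(q)}$ with $k(D^{(j)})\le k$ such that $G=I+\sum_jD^{(j)}$ satisfies
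\[
\int\log\det(I+G^{-1}D)\,d\nu\le2pL/q .
\]
For each $j$, partition $\Theta$ into $N_j$ cells of $D^{(j)}$-diameter at most $2\epsilon_j$, where $\log N_j+\epsilon_j^2\le k$. The common refinement has at most $\prod_jN_j$ cells, each of squared $G$-diameter at most $4+4\sum_j\epsilon_j^2$. Choose a point $v$ in each nonempty cell, and let $\Pi$ be the uniform mixture of the measures $\gamma_{v,G}$. Keep only the component for the cell containing $\theta$, and take $\xi=\theta$ in the minimum in~\eqref{eq:gauss}. This gives
\[
\Phi_\Pi(D,\theta)\le4+4qk+\tfrac12\log\det(I+G^{-1}D).
\]
Therefore $\int\Phi_\Pi\,d\nu\le4+4k+5\sqrt{pkL}$.

\medskip\noindent\textbf{2. All designs.} The probability measures on $\mathcal Z_k$ form a weakly compact convex set, on which $\int\Phi_\Pi\,d\nu$ is continuous and affine. By (F1) there is a single prior $\Pi_k$ with $\Phi_{\Pi_k}\le5+4k+5\sqrt{pkL}$ on all of $\mathcal Z_k$. Let $\Pi=\sum_{k\ge1}2^{-k}\Pi_k$. With $k=\lceil k(D)\rceil$ we get $\Phi_\Pi(D,\theta)\le5+5k+5\sqrt{pkL}$. Since $1\le k(D)\le4pL$, the theorem follows.
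\end{proof}

\section{The Greedy Model}\label{app:greedy}

This section uses only that $\Theta$ is compact and convex and contains $0$. It does not use the norm bounds in Assumption~\ref{as:norm}. Note that $k(D)$ is unchanged by translating $\Theta$.

\begin{lemm}\label{lem:vol}
Let $v_1,\dots,v_n\in\Theta$ and $h_j=\dist_D(v_j,\mathrm{span}\{v_i:i<j\})$. Then
\[
\frac{h_1\cdots h_n}{n!}\le\pi^{n/2}e^{k(D)-1}.
\]
\end{lemm}
\begin{proof}
We may assume all $h_j>0$. The left side is the $n$-dimensional volume of the simplex $D^{1/2}\conv\{0,v_1,\dots,v_n\}$, which lies in $D^{1/2}\Theta$. A ball of radius $\epsilon$ meets the span of this simplex in a set of volume at most $e^{\epsilon^2}\int_{\R^n}e^{-\|z\|_2^2}dz=e^{\epsilon^2}\pi^{n/2}$. Sum over a cover and take the infimum in~\eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:greedy}]
Fix $t$ and write $k=k(D_t)$. When $v_j$ was added, its distance from $F_{j-1}$ exceeded $5j$, and this remains true in all later rounds. Lemma~\ref{lem:vol} gives $5^{n_t}\le\pi^{n_t/2}e^{k-1}$. Since $5>e\sqrt\pi$,
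\begin{equation}\label{eq:epochs}
n_t+1\le k .
\end{equation}
The same lemma with $n=1$ gives $\|v\|_{D_t}\le e^k$ for all $v\in\Theta$. Hence $\rho_j\le e^k$ for every epoch which has begun.

Consider such an epoch $j$. Let $s$ be its last round up to $t$, and let $D^{[j]}\preceq D_s$ be the sum of $x_ix_i^\top$ over its rounds up to $s$. The blocks $\xi_j$ are independent under $\Pi$. By~\eqref{eq:gauss}, $\Phi_t$ is the sum over these epochs of
\begin{equation}\label{eq:epochcost}
\tfrac12\log\det(I+U_j^\top D^{[j]}U_j)+\min_{\xi_j}\big\{\|U_j\xi_j-\theta^*\|_{D^{[j]}}^2+\|\xi_j\|_2^2\big\},
\end{equation}
where for $j=0$ only the term $\|\theta^*\|^2_{D^{[0]}}$ is present.

The loop stopped at $j$ in round $s$, so some $\xi_j$ satisfies $\|U_j\xi_j-\theta^*\|_{D_s}\le5(j+1)\le5k$. As $D_{t_j}\preceq D_s$,
\[
\|\xi_j\|_2=\frac{\|U_j\xi_j\|_{D_{t_j}}}{\rho_j}\le\frac{\rho_j+5k}{\rho_j}\le6k .
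\]
Thus the minimum in~\eqref{eq:epochcost} is at most $61k^2$.

For the determinant, let $V=[v_1\cdots v_j]$. Then $\det(V^\top D_{t_j}V)\ge\prod_{i\le j}(5i)^2\ge1$, and Hadamard's inequality gives $\det(V^\top D_tV)\le e^{2jk}$. Both $I$ and $U_j^\top D^{[j]}U_j$ are dominated by $U_j^\top D_tU_j$, so
\[
\det(I+U_j^\top D^{[j]}U_j)\le2^j\det(U_j^\top D_tU_j)=2^j\rho_j^{2j}\frac{\det(V^\top D_tV)}{\det(V^\top D_{t_j}V)}\le2^je^{4jk}.
\]
The first term of~\eqref{eq:epochcost} is therefore at most $3k^2$. Each epoch costs at most $64k^2$, and by~\eqref{eq:epochs} there are at most $k$ epochs.
\end{proof}

\section{Lower Bound on the Radius}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $n_0=\lfloor\sqrt{(p-1)/k}\rfloor\ge1$. Take $n=n_0$ in case (a) and $n=\min\{k^2,n_0\}$ in case (b), and put $m=nk$. In both cases
\[
n\le e^k,\qquad nm+1\le p,\qquad m\ge\max\{100,cM\}.
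\]
We show that the squared error exceeds $m/64$ with probability at least $1/3$. The construction is rescaled into $B_2^p$ at the end.

\medskip\noindent\textbf{1. The parameters.} By the Gilbert--Varshamov bound there is a code $\cC\subset\{\pm1\}^k$ with $|\cC|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. Choose a unit vector $e_0$ and $m$-dimensional subspaces $E_1,\dots,E_n$ of $\R^p$, all mutually orthogonal. For each $i\le n$ and each prefix $v\in\cC^{i-1}$, let $A_v:\R^k\to E_i$ be a linear isometry. We claim that these can be chosen so that, whenever $b,b'\in\cC^n$ first differ at level $j$,
\begin{equation}\label{eq:cross}
\sum_{i>j}\big\|A_{b'_{<i}}^\top A_{b_{<i}}b_i\big\|_2^2\le8k .
\end{equation}
Draw the isometries independently and uniformly. The summands are then independent. Each has the law of $k\|Pz\|_2^2$, where $z$ is uniform on the unit sphere of $\R^m$ and $P$ keeps $k$ coordinates. Writing a standard Gaussian vector as $g=\|g\|_2z$ and applying Jensen's inequality to $\|g\|_2^2$,
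\[
\E e^{m\|Pz\|_2^2/4}\le\E e^{\|Pg\|_2^2/4}=2^{k/2}.
\]
So~\eqref{eq:cross} fails for a given pair with probability at most $2^{m/2}e^{-2m}$. There are at most $4^m$ pairs and $2^{5/2}<e^2$, which proves the claim.

For $b\in\cC^n$ define $\theta_b=e_0+\sum_{i\le n}A_{b_{<i}}b_i$. In case (a) let $\Theta=\{0\}\cup\{\theta_b\}_b$. In case (b) let $\Theta=\conv(\{\pm\theta_b\}_b\cup m^{-1/2}B_2^p)$, which is the unit ball of a norm.

\medskip\noindent\textbf{2. The sampling rule.} Let $\alpha^2=1/(3200m)$, $J=64/\alpha^2$ and $T=mJ\le Cp^2$. The rule has $n$ stages, and stage $i$ outputs a word $\hat b_i\in\cC$. In stage $i$ it spends $J$ rounds on each coordinate $l\le k$. In each of these rounds it plays
\[
x_t=\alpha\big(A_{\hat b_{<i}}e_l-\mu_te_0\big)
\]
and records $z_t=y_t+\alpha\mu_t$, where $e_l$ is a coordinate vector of $\R^k$. The number $\mu_t\in[-1,1]$ is the posterior mean of $b_{i,l}$ given the earlier records of this stage, computed in the model
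\begin{equation}\label{eq:ideal}
b_i\text{ uniform on }\cC,\qquad z_t=\alpha b_{i,l}+\eta_t .
\end{equation}
The output $\hat b_i$ is the maximum likelihood word in the same model, with ties broken in a fixed order. All of these are deterministic functions of the losses.

\medskip\noindent\textbf{3. Every observed design has small complexity.} Fix any outcome $\hat b$ and define
\[
Y\theta=\big(\sqrt m\,\ip{e_0}{\theta},\ A_{\hat b_{<1}}^\top\theta,\dots,A_{\hat b_{<n}}^\top\theta\big).
\]
Since $|\mu_t|\le1$ and $J\alpha^2=64$, we have $D_T\preceq128\,Y^\top Y$. Suppose $b$ first differs from $\hat b$ at level $j$, with $j=n+1$ if they agree. Level $j$ of $Y\theta_b$, if present, has squared norm $k$. By~\eqref{eq:cross}, $Y\theta_b$ is therefore within $3\sqrt k$ of
\[
(\sqrt m,\ \hat b_1,\dots,\hat b_{j-1},0,\dots,0).
\]
In case (a), $n+2$ balls of radius $3\sqrt k$ cover $Y\Theta$, and so $k(D_T)\le C(k+\log n)\le Ck$.

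In case (b), note that $Y$ maps $m^{-1/2}B_2^p$ into the unit ball. Taking convex combinations, every point of $Y\Theta$ is within $3\sqrt k$ of a vector
\[
(\sqrt m\,a_0,\ a_1\hat b_1,\dots,a_n\hat b_n),
\]
where $|a_0|\le1$ and $(a_1,\dots,a_n)$ is a difference of two nonincreasing sequences in $[0,1]^n$. Cover each sequence to accuracy $1$ by (F2), and cover $a_0$ to accuracy $n^{-1/2}$. This covers $Y\Theta$ by $e^{C\sqrt n}$ balls of radius $6\sqrt k$. Hence $k(D_T)\le C(k+\sqrt n)\le Ck$.

\medskip\noindent\textbf{4. The losses look like noise.} Let $P_0$ and $P_b$ be the laws of the losses under $\theta^*=0$ and $\theta^*=\theta_b$. Let $\bar P$ be the joint law of a uniform $b$ and losses drawn from $P_b$. Let $Q$ be the joint law in which $b$ is uniform and
\[
y_t=\alpha(b_{i,l}-\mu_t)+\eta_t
\]
in every round. Under $P_b$ this equation holds in stage $i$ whenever $\hat b_{<i}=b_{<i}$. Under $Q$ the model~\eqref{eq:ideal} is exact, and two words give mean vectors at squared distance at least $4\alpha^2J\cdot k/4=64k$. Thus
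\[
Q(\hat b\ne b)\le n2^ke^{-8k}\le0.01 .
\]
Using the same $b$ and the same noise couples $\bar P$ and $Q$ until the first decoding error. Their total variation distance is therefore at most $0.01$, and $\bar P(\hat b\ne b)\le0.01$.

Under $Q$ the stages are independent, so $\mu_t$ is the conditional mean of $b_{i,l}$ given all earlier losses. Given those losses, $y_t=\zeta+\eta_t$ with $\E\zeta=0$, $\E\zeta^2\le\alpha^2$ and $|\zeta|\le2\alpha$. Let $\zeta'$ be an independent copy of $\zeta$. The $\chi^2$-divergence of this conditional law from $N(0,1)$ is
\[
\E e^{\zeta\zeta'}-1\le\E\zeta\zeta'+\E(\zeta\zeta')^2\le\alpha^4 .
\]
By the chain rule, the losses under $Q$ have relative entropy at most $T\alpha^4=1/50$ with respect to $P_0$. Pinsker's inequality and the coupling show that the losses under $\bar P$ are within total variation distance $0.11$ of $P_0$.

\medskip\noindent\textbf{5. The signal is large.} Let $V_b=\|\theta_b\|_{D_T}^2$ and
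\[
\Lambda_b=\frac{dP_b}{dP_0}=\exp\Big(\sum_ty_t\ip{x_t}{\theta_b}-\frac{V_b}2\Big).
\]
The variable $\Lambda_b^2e^{-V_b}$ is the likelihood ratio of the parameter $2\theta_b$, so it has mean $1$ under $P_0$. By Cauchy--Schwarz,
\[
P_b\big(\hat b=b,\ V_b\le m/16\big)\le\big(e^{m/16}P_0(\hat b=b)\big)^{1/2}.
\]
Now average over $b$, using $\sum_bP_0(\hat b=b)=1$ and $|\cC^n|\ge e^{m/8}$. The result is at most $e^{-m/32}\le0.05$. Consequently $\bar P(V_b\le m/16)\le0.06$.

\medskip\noindent\textbf{6. Conclusion.} Given an estimator, consider the event $\mathcal E=\{\|\hat\theta\|_{D_T}\le\sqrt m/8\}$. It is determined by the losses and the estimator's independent randomness. If $P_0(\mathcal E)\le2/3$, the claim holds with $\theta^*=0$. Otherwise
\[
\bar P\big(\mathcal E,\ V_b>m/16\big)\ge2/3-0.11-0.06>1/3 .
\]
On this event $\|\hat\theta-\theta_b\|_{D_T}>\sqrt m/8$, so the claim holds for some $\theta^*=\theta_b$.

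Finally, divide all parameters by $\sqrt{1+m}$ and multiply all samples by $\sqrt{1+m}$. The losses, errors and complexities are unchanged. Now $\Theta\subseteq B_2^p$ and $\|x_t\|_2^2\le2\alpha^2(1+m)\le1$.
\end{proof}

\section{Bounds on the Dual Norm}\label{app:width}

The quantities in Theorems~\ref{th:width} and~\ref{th:widthlow} are homogeneous in the samples and in $R^*$. They are also unchanged when a linear map is applied to $\Omega_R$ and its inverse transpose to the samples. We use these freedoms below, and require only that the samples be bounded.

\subsection{Upper Bound}

\begin{lemm}\label{lem:split}
Fix $G\succ0$ and let $\sigma=\max_{u\in\Omega_R}\|u\|_{D_T}$. We can write $S_T=S'+S''$, where
\begin{gather*}
\E e^{\ip{S'}{u}}\le e^{\|u\|_G^2/2}\ \text{ for all }u,\qquad\E\|S'\|_{G^{-1}}^2\le T,\\
\E R^*(S'')\le\big(\E\sigma^2\big)^{1/2}\big(\E\log\det(I+G^{-1}D_T)\big)^{1/2}.
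\end{gather*}
\end{lemm}
\begin{proof}
Let $H_t=G+D_t$, $\ell_t=x_t^\top H_t^{-1}x_t<1$ and $a_t=GH_t^{-1}x_t$. These are predictable. Set $S'=\sum_t\eta_ta_t$. By the Sherman--Morrison formula,
\[
H_{t-1}^{-1}-H_t^{-1}=\frac{H_t^{-1}x_tx_t^\top H_t^{-1}}{1-\ell_t}.
\]
Telescoping gives $\sum_ta_ta_t^\top\preceq G(G^{-1}-H_T^{-1})G\preceq G$, and the first claim follows from the exponential supermartingale. The second follows from $\|a_t\|^2_{G^{-1}}\le\ell_t$ and the orthogonality of martingale increments, because $\eta_t$ has conditional mean zero and conditional variance at most $1$.

Next, $x_t-a_t=D_tH_t^{-1}x_t=X_T^\top c_t$, where $c_t\in\R^T$ has entries $x_s^\top H_t^{-1}x_t$ for $s\le t$ and zeros afterwards. The vector $c_t$ is predictable and $\|c_t\|_2^2\le\ell_t$. Thus $S''=X_T^\top\sum_t\eta_tc_t$ satisfies $R^*(S'')\le\sigma\|\sum_t\eta_tc_t\|_2$, and $\E\|\sum_t\eta_tc_t\|_2^2\le\E\sum_t\ell_t$. Since $\det H_{t-1}=(1-\ell_t)\det H_t$, we have $\sum_t\ell_t\le\log\det(I+G^{-1}D_T)$. Cauchy--Schwarz gives the last claim.
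\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
In both parts, let $D^{(1)},\dots,D^{(q)}$ be the matrices $D_T$ from $q$ further independent runs of the process. We apply Lemma~\ref{lem:split} conditionally on $G=I+\sum_jD^{(j)}$.

\medskip\noindent\textbf{Part (a).} We may assume $\cX\ne\{0\}$ and scale so that $\max_{\cX}R^*=1$. Write $W=W_T(\cX,R)$. Repeating one point $T$ times shows that $W\ge\sqrt{2T/\pi}$. By John's theorem we may choose coordinates with $p^{-1/2}B_2^p\subseteq\Omega_R\subseteq B_2^p$. Then $\tr D_T\le pT$ and $\sigma^2\le T$. Lemmas~\ref{lem:copies} and~\ref{lem:split} give
\begin{equation}\label{eq:s2}
\E R^*(S'')\le CW\sqrt{(p/q)\log(1+qT)} .
\end{equation}

Regard $\Omega_R$ as a class of functions on $\cX$ bounded by $1$. Suppose $n\le T$ points are $\alpha$-shattered. Repeat each of them $\lfloor T/n\rfloor\ge T/(2n)$ times and fill the remaining rounds arbitrarily, which cannot decrease the width. This shows
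\[
W\ge\sqrt{\frac T{2n}}\cdot\frac{n\alpha}2\sqrt{\frac2\pi},\qquad\text{so}\qquad n\le\frac{4\pi W^2}{T\alpha^2}.
\]
For $\alpha\ge4W/T$ the last bound is less than $T$, and hence it bounds $\mathrm{vc}(\alpha)$. By (F3) there is an absolute constant $C_1\ge4$ such that, for $\alpha\ge\alpha_0:=C_1W/T$, the class $\Omega_R$ contains an $\alpha$-net of log-cardinality at most $CW^2L/(T\alpha^2)$ in every $L_2(\nu)$. (For $\alpha\ge1$ the net $\{0\}$ suffices.)

Let $\nu$ be the empirical measure of the $qT$ samples in the copies, so that $\|u\|_G^2=\|u\|_2^2+qT\|u\|_{L_2(\nu)}^2$. For $\alpha\ge\alpha_0$, an $\alpha$-net in $L_2(\nu)$ has $G$-radius at most $\sqrt{4+qT\alpha^2}\le2\alpha\sqrt{qT}$. Put $\epsilon_i=2^{i+1}\alpha_0\sqrt{qT}$ for $i\ge0$. We obtain $\epsilon_i$-nets $\cN_i\subset\Omega_R$ for $\|\cdot\|_G$ with
\[
\log|\cN_i|\le CqW^2L/\epsilon_i^2 .
\]
Since $\epsilon_0\ge\sqrt q$ and $\|u\|_G^2\le1+qT$ on $\Omega_R$, we can take $\cN_{i_*}=\{0\}$ for some $i_*\le CL$.

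For $u\in\Omega_R$, let $u_0$ be a nearest point to $u$ in $\cN_0$, and let $u_{i+1}$ be a nearest point to $u_i$ in $\cN_{i+1}$. The difference $u_i-u_{i+1}$ takes at most $|\cN_i|$ values, each of $G$-norm at most $\epsilon_{i+1}$. Also $\ip{S'}{u-u_0}\le\epsilon_0\|S'\|_{G^{-1}}$. Lemma~\ref{lem:split} and the sub-Gaussian maximal inequality yield
\[
\E R^*(S')\le\epsilon_0\sqrt T+\sum_{i<i_*}\epsilon_{i+1}\sqrt{2\log|\cN_i|}\le C\sqrt q\,L^{3/2}W .
\]
Add~\eqref{eq:s2} and take $q=\lceil\sqrt p\rceil$.

\medskip\noindent\textbf{Part (b).} Now let $W^2=\E\,w(X_T\Omega_R)^2$, which we may assume is positive. A single pair $\pm u$ shows that $\sigma\le\sqrt{\pi/2}\,w(X_T\Omega_R)$, so $\E\sigma^2\le2W^2$. By John's theorem, choose coordinates with $(W/p)B_2^p\subseteq\Omega_R\subseteq(W/\sqrt p)B_2^p$. Then $w(\Omega_R)\le W$ and $\E\tr D_T\le2p^3$. Writing $N(0,G)$ as a sum of $q+1$ independent Gaussian vectors gives $\E\,w(G^{1/2}\Omega_R)\le(q+1)W$. By (F4) and Lemmas~\ref{lem:copies} and~\ref{lem:split},
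\[
\E R^*(S_T)\le CW\Big(q+\sqrt{(p/q)\log(1+2qp^2)}\Big).
\]
Take $q=\lceil(p\log(ep))^{1/3}\rceil$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{th:widthlow}]
A node is a string of fewer than $T$ signs. Give each node $v$ an independent vector $z_v\sim N(0,I/p)$, and for $\omega\in\{\pm1\}^T$ let $u_\omega=\sum_t\omega_tz_{\omega_{<t}}$. Define
\[
\cX=\{z_v\}_v,\qquad R^*(z)=\max\Big\{\|z\|_2,\ \max_\omega|\ip{z}{u_\omega}|\Big\}.
\]
For a set $A$ of $j$ nodes, $1\le j\le T$, let $Z_A$ be the matrix with rows $z_v^\top$, $v\in A$. Split $u_\omega=u'_\omega+u''_\omega$ into the terms from nodes in $A$ and the remaining terms. There are at most $2^{jT}$ such sets $A$.

\medskip\noindent\textbf{1. A good realization.} Gaussian concentration gives $\|Z_A\|_{\rm op}\le1+\sqrt{j/p}+\sqrt{6jT/p}\le5$, except with probability $e^{-3jT}$.

Let $\mathcal U_A$ consist of $0$ and those vectors $\pm u''_\omega$ whose norm is at most $5\sqrt T$. This set is independent of $Z_A$. Condition on it and consider
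\[
\phi(Z_A)=\E_g\max_{u\in\mathcal U_A}\ip{Z_A^\top g}{u}.
\]
Its mean is at most $\sqrt{j/p}\,w(\mathcal U_A)\le CT\sqrt{j/p}\le C\sqrt j$. As a function of the standard Gaussian matrix $\sqrt pZ_A$, it is Lipschitz in the Frobenius norm with constant $5\sqrt{T/p}\le5/\sqrt T$. Hence $\phi(Z_A)\le C\sqrt j$, except with probability $e^{-3jT}$.

Finally, $u_\omega\sim N(0,TI/p)$, so $\|u_\omega\|_2^2\ge T/2$ except with probability $e^{-p/16}$. Since $T\ge16$,
\[
2\sum_{j\ge1}2^{jT}e^{-3jT}+2^Te^{-p/16}<1 .
\]
We fix a realization in which all of these bounds hold for all $A$ and $\omega$. The operator norm bounds then imply $\|u'_\omega\|_2\le5\sqrt j$ and $\pm u''_\omega\in\mathcal U_A$.

\medskip\noindent\textbf{2. Fixed designs.} The vector $u'_\omega$ is determined by the last node of $A$ on the path $\omega$ and the sign which follows it. It therefore takes at most $2j+1$ values, and each satisfies $\|Z_Au'_\omega\|_2\le25\sqrt j$. It follows that
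\[
\E R^*(Z_A^\top g)\le5\sqrt j+25\sqrt{2j\log(4j+2)}+\phi(Z_A)\le C\sqrt{jL}.
\]
Now take any $T$ points of $\cX$, and let $A_i$ be the set of nodes whose multiplicity lies in $[2^i,2^{i+1})$. At most $CL$ of these sets are nonempty, and $\sum_i2^i|A_i|\le T$. The Gaussian coefficients of a repeated node merge into one, with variance equal to its multiplicity. The triangle inequality, the contraction principle and Cauchy--Schwarz bound the width of the design by
\[
\sum_i2^{(i+1)/2}\,C\sqrt{|A_i|L}\le CL\sqrt T .
\]
Thus $W_T(\cX,R)\le CL\sqrt T$.

\medskip\noindent\textbf{3. Active sampling.} Take $\theta^*=0$, let $\omega_t$ be the sign of $y_t=\eta_t$, and play $x_t=z_{\omega_{<t}}$. The magnitudes $|\eta_t|$ are independent of the signs, so
\[
\E R^*(S_T)\ge\E\ip{S_T}{u_\omega}=\E|\eta_1|\cdot\E\|u_\omega\|_2^2\ge\frac{T}{\sqrt{2\pi}} .
\]
The ratio to $W_T(\cX,R)$ is at least $c\sqrt T/L\ge cp^{1/4}/\log p$. Dividing $\cX$ by $5$ places it in $B_2^p$.
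\end{proof}

\end{document}
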